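# Truncating at the Runner-up: Selective Inference after Marginal Screening under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective $p$-value after marginal screening has a closed form if the largest unselected score is treated as a fixed truncation point. Umezu and Takeuchi (2019) proposed such a $p$-value for logistic regression, assuming that selected and unselected variables are almost orthogonal. We ask how large its error can be without this assumption. For the top $r$ coordinates of a Gaussian vector of any dimension, mean and covariance, we show that the worst average error of the one-sided test at level $\alpha$ is
$$(1+o(1))\,\alpha\sqrt{\frac{2\log(1/\alpha)}{\log\log(1/\alpha)}}\qquad(\alpha\to0),$$
uniformly in $r$. In high dimensional logistic regression, the same expression is the worst error over designs when one null variable is selected. When two or more are selected and fitted jointly, there is a sharp threshold. The nominal level holds if the partial correlations among the $d$ variables are $o((\log d)^{-1/2})$, and at any larger order the error can tend to one.

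## 1 Introduction

When candidate variables are numerous, analysts often keep the $K$ with the largest marginal scores and then test their coefficients. Such a test must account for the selection. Selective inference does so by conditioning on the selection event, which leads to a truncated normal distribution (Lee and Taylor, 2014; Lee et al., 2016). The exact truncation points depend on the covariance of the tested statistic with every competing score.

Umezu and Takeuchi (2019) obtained a much simpler test for logistic regression. The unselected variables enter it only through their largest absolute score, which we call the *runner-up*. In effect, the runner-up is held fixed while the tested statistic varies. This is justified by their condition (C4),
$$\|X_{S^\perp}^\top X_S\|/\sqrt n=O(K),$$
where $S$ is the selected set and $S^\perp$ is its complement. For fixed $K$, the condition allows only correlations of order $n^{-1/2}$. On the basis of simulations, they suggested that it could be relaxed.

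We ask what remains of the guarantee when (C4) is removed. A competitor that is negatively correlated with the tested statistic is low exactly when that statistic is high, so the runner-up understates the selection effect. It is not evident that the resulting error stays small when there are many competitors with different means and variances.

Our main contribution is to determine this error. In the Gaussian model it has a bound that depends on $\alpha$ alone, and we find its exact asymptotic worst case, which a regular simplex attains. We then show that the bound holds for the logistic test whenever the selected null variables are nearly uncorrelated *with each other*. Nothing is required of their correlations with the unselected null variables. The remaining condition is vacuous when one null variable is selected, and otherwise its rate cannot be improved. Throughout, errors are averaged over the selected model. Remark 2 explains why this is necessary.

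Section 2 describes the Gaussian problem and earlier work, and Section 3 gives the logistic setting. Section 4 states the error bounds, and Section 5 presents the designs that show their sharpness. The proofs are in Section 6, and Section 7 concludes.

### Notation

We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. The hazard $h=\phi/\bar\Phi$ satisfies $0<h'<1$ and $v<h(v)\le \max(v,0)+1$. For $\alpha\in(0,1)$ we put $L=\log(1/\alpha)$ and $c_\alpha=\bar\Phi^{-1}(\alpha)$, and for small $\alpha$ we put
$$D(\alpha)=\sqrt{2L/\log L}.$$

## 2 Truncation at the Runner-up and Related Works

### 2.1 Gaussian Model

Let $W\in\mathbb R^d$ be Gaussian. Write $W_j=\mu_j+s_jT_j$, where $s_j>0$ and the $T_j$ are standard normal with correlations $\rho_{jk}$. The covariance may be singular. Suppose that the $r<d$ largest coordinates are selected. Let $M_j$ be the $r$-th largest of $(W_k)_{k\ne j}$, and define
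$$Q_j=\frac{\bar\Phi(T_j)}{\bar\Phi((M_j-\mu_j)/s_j)},\qquad V=\#\{j:Q_j<\alpha\}.$$
If $Q_j<\alpha$, then $W_j>M_j$, so $j$ is selected and $M_j$ is the runner-up.

For independent coordinates, $Q_j$ is uniform given that $j$ is selected, and hence $\mathrm E[V]/r=\alpha$. In general, $\mathrm E[V]/r$ is the average error of the $r$ tests evaluated at the true means. It is also the false coverage rate of the lower confidence bounds obtained by inverting them. We study
$$\mathcal E_r(\alpha)=\sup \mathrm E[V]/r,$$
where the supremum is over all dimensions, means, variances and correlations.

### 2.2 Related Works

Under independence, truncation at the runner-up has been studied by Reid et al. (2017), Goeman and Solari (2024) and Sood (2024). With a known covariance, exact inference uses different truncation points (Lee and Taylor, 2014; Andrews et al., 2024). Tian and Taylor (2017) extended that exact pivot to non-Gaussian responses. Ellis et al. (2020) treated dependent $p$-values truncated at a fixed threshold.

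Two recent works allow more general Gaussian dependence. Shi and Barber (2026) constructed a new interval for a single winner that is valid under unknown correlation, given bounds on the variances and their ratio. Shen (2027) proved anti-concentration bounds for gaps between top order statistics. Neither bounds the error of $Q_j$.

Our question is analogous to one about the Benjamini–Hochberg procedure at level $q$ under Gaussian dependence. There, Lei (2026) gave a lower bound of order $q\sqrt{\log(1/q)}$ on the worst error, and Wei (2026) gave an upper bound of order $q\log(1/q)$. That procedure uses fixed critical values, whereas our threshold is itself a correlated order statistic. We know of no published dimension-free bound on $\mathcal E_r(\alpha)$.

## 3 Setting and Assumptions

### 3.1 Marginal Screening and Selective Test

Let $X\in\mathbb R^{n\times d}$ be a fixed design with rows $x_i$. The responses $y_i\in\{0,1\}$ are independent with means $\psi'(x_i^\top\beta^*)$, where $\psi(v)=\log(1+e^v)$. Let $S^*$ be the support of $\beta^*$. Screening selects the set $\hat S$ of the $K<d$ largest absolute coordinates of $z=X^\top y$, with ties broken arbitrarily.

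Let $\hat\beta$ be the maximum likelihood estimator in the model $\hat S$. Let $\hat\sigma_j^2/n$ be the $j$-th diagonal entry of the inverse observed information. For $j\in\hat S$, put
$$\hat t_j=\operatorname{sgn}(z_j)\frac{\sqrt n\,\hat\beta_j}{\hat\sigma_j},\qquad \hat\gamma_j=\frac{\hat\sigma_j}{\sqrt n}\Big(|z_j|-\max_{k\notin\hat S}|z_k|\Big),\qquad P_j=\frac{\bar\Phi(\hat t_j)}{\bar\Phi(\hat t_j-\hat\gamma_j)}.$$
We set $P_j=1$ if these quantities are undefined. The number of false rejections is
$$\hat V=\#\{j\in\hat S\setminus S^*:P_j<\alpha\}.$$

**Remark 1.** $P_j$ is the pivot of Umezu and Takeuchi, evaluated at $\sqrt n\hat\beta_j$ and taken in the direction of the selected sign. Their printed lower truncation point has a sign slip. We use the mirror image of their upper point, which is what their definition gives. Their two-sided version also rejects when $P_j$ is near one, and that tail cannot be controlled for all designs. For example, if $K=1$ and every column is duplicated, then $P_j=1$ always.

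### 3.2 Assumptions

Let $\Sigma$ be the covariance matrix of $z/\sqrt n$. For $j,k\notin S^*$, let $\Gamma_{jk}$ be the partial correlation of $z_j$ and $z_k$ given $z_{S^*}$, computed from $\Sigma$. Define
$$\kappa=\max_{j\ne k,\ j,k\notin S^*}|\Gamma_{jk}|,\qquad \hat\kappa=\max_{j\ne k,\ j,k\in\hat S\setminus S^*}|\Gamma_{jk}|,$$
where an empty maximum is zero. We keep $K$ and $r=K-|S^*|\ge1$ fixed, and we consider the following conditions as $n\to\infty$.

- **(A0)** $\mathrm P(\hat S\supset S^*)\to1$.
- **(A1)** There is a constant $C$ such that $|x_{ij}|\le C$ and $|x_i^\top\beta^*|\le C$ for all $i,j$, and $\lambda_{\min}(X_S^\top X_S/n)\ge1/C$ for every $S=S^*\cup\{j\}$.
- **(A2)** $(\log d)^7=o(n)$.
- **(A3)** $\hat\kappa\sqrt{\log d}\to0$ in probability.

Condition (A0) is the sure screening property, which Umezu and Takeuchi also assume. Under it, $r$ is the number of selected null variables. Condition (A1) involves only one null column at a time, so two null columns may even coincide. Condition (A3) concerns selected variables only, and it follows from (A0) when $r=1$.

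## 4 Main Results

We begin with the Gaussian model.

**Theorem 1.**

(i) *For every $r\ge1$ and $\alpha\in(0,1)$,*
$$\mathcal E_r(\alpha)\le e\,\alpha\{3+2\log(1/\alpha)\}.$$
*The factor $e$ can be omitted when $r=1$.*

(ii) *As $\alpha\to0$,*
$$\sup_{r\ge1}\left|\frac{\mathcal E_r(\alpha)}{\alpha D(\alpha)}-1\right|\to0 .$$

Normal marginals alone would not suffice. Take independent variables $U\sim\mathrm{Unif}(0,1)$ and $I$ uniform on $\{1,\dots,d\}$. Set $\bar\Phi(W_I)=U/d$ and $\bar\Phi(W_k)=1/d+(1-1/d)U$ for $k\ne I$. Each coordinate is standard normal, but for $r=1$ we have $Q_I\le1/d$. The error is therefore one once $d>1/\alpha$.

**Remark 2.** No bound tending to zero with $\alpha$ holds conditionally on every selection. Let $W_1=T$ and $W_2=\mu-\vartheta T$ with $\vartheta>0$, and put $t_0=\mu/(1+\vartheta)$. The first coordinate wins when $T>t_0$, and its lead is $(1+\vartheta)(T-t_0)$. Conditionally on this event, $t_0(T-t_0)$ tends to a standard exponential variable as $\mu\to\infty$. The conditional error thus tends to $\alpha^{1/(1+\vartheta)}$, which is near one for large $\vartheta$.

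The next theorem concerns the logistic test.

**Theorem 2.** *Suppose that (A0)–(A3) hold, and fix $\alpha\in(0,1)$.*

(i) *For every $\alpha'\in(\alpha,1)$, we have $\limsup_{n}\mathrm E[\hat V]/r\le\mathcal E_r(\alpha')$.*

(ii) *If also $\kappa\to0$, then $\limsup_n\mathrm E[\hat V]/r\le\alpha$.*

Letting $\alpha'\downarrow\alpha$ shows that both upper bounds of Theorem 1 apply to the logistic test. For $r=1$, they require no condition on the correlations among null variables. Part (ii) shows that the entrywise condition $\kappa=o((\log d)^{-1/2})$ is enough for the nominal average level.

### 4.1 Controlling Family-wise Error Rate

Since $\mathrm P(\hat V\ge1)\le\mathrm E[\hat V]$, the Bonferroni adjustment $KP_j$ controls the unconditional family-wise error rate asymptotically in case (ii). In case (i), the same is true of $eKP_j\{3+2\log(1/P_j)\}$, which is increasing in $P_j$.

The case $r=1$ also governs a procedure that does not require knowing $|S^*|$. For $K=1,2,\dots$, test the variable of rank $K$ in the top-$K$ model, and stop at the first acceptance. Suppose that the variables in $S^*$ are ranked first with probability tending to one. Any false rejection then requires one at $K=|S^*|+1$. Under (A1) and (A2), the limiting family-wise error rate is therefore at most $(1+o(1))\alpha D(\alpha)$ as $\alpha\to0$.

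## 5 Least Favorable Designs

The limits of Theorem 2 are already reached by designs that are bounded, centered and standardized.

**Theorem 3.** *Fix $|S^*|\ge1$. In each case below there are a vector $\beta^*$ and a sequence of designs with centered, standardized columns. They satisfy (A0)–(A2), with $C$ depending only on $K$.*

(i) *Let $r=1$. For a suitable fixed $d=d(\alpha)$,*
$$\liminf_n\mathrm P(\hat V\ge1)\ge(1-o(1))\,\alpha D(\alpha)\qquad(\alpha\to0).$$

(ii) *Let $r\ge2$, $d>K$ and $0<\varepsilon\le1/2$. All correlations between distinct columns are at most $\varepsilon$ in absolute value, and $\kappa=\varepsilon$. One fixed null variable is selected with probability tending to one, and it is rejected with probability tending to*
$$\pi=\mathrm P\Big(\sqrt{1-\varepsilon^2}\,Z_0+\varepsilon\max_{1\le k\le d-K+1}Z_k>c_\alpha\Big),$$
*where the $Z_k$ are independent standard normal variables. Moreover, $\mathrm E[\hat V]\to(r-1)\alpha+\pi$.*

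Part (i) shows that $\alpha D(\alpha)$ is the asymptotic worst error of the logistic test when $r=1$.

In part (ii), let $d\to\infty$ with $\varepsilon\sqrt{2\log d}\to c\in(0,\infty]$, and let $n$ grow sufficiently fast. Then $\pi\to\bar\Phi(c_\alpha-c)$. This exceeds $\alpha$ for every $c>0$ and equals one for $c=\infty$. Hence the rate in (A3) is sharp: the test can fail completely even though all pairwise correlations tend to zero. The cause is that selection bias in one null variable passes through the joint fit into the coefficient of another. The same mechanism appears in the worst-case designs of Berk et al. (2013).

## 6 Theoretical Analysis

We use two classical results.

- If $Y$ is Gaussian and $\mathcal C$ is convex, then $x\mapsto\mathrm P(Y+xv\in\mathcal C)$ is log-concave for every vector $v$ (Prékopa, 1973).
- For a Gaussian vector with standard normal coordinates, $\mathrm P(Y_k<c_k\text{ for all }k)$ does not decrease when the correlations increase (Slepian, 1962).

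### 6.1 Proof of Theorem 1(i)

Put $u_j(\ell)=(\ell-\mu_j)/s_j$, and define $\tau$ by
$$\bar\Phi(\tau(u))=\alpha\bar\Phi(u).$$
Then $\tau$ is an increasing bijection from $\mathbb R$ onto $(c_\alpha,\infty)$, and $\tau(u)>u$. Since $h(v)>v$, we also have $\tau(u)\le u+\sqrt{2L}$ for $u\ge0$.

A *site* is a pair $\omega=(j,\ell)$ of an index and a real level. Write $u(\omega)=u_j(\ell)$. Let $\nu$ be the measure on sites given by $d\Phi(u_j(\ell))$ on each line $\{j\}\times\mathbb R$, so that each line has mass one. Let $\mathrm P_\omega$ be the conditional law given $T_j=\tau(u(\omega))$. For a set of indices $B$, define
$$N_\omega=\{k\ne j:W_k\ge\ell\},\qquad q(\omega)=\mathrm P_\omega(|N_\omega|<r),\qquad q^B(\omega)=\mathrm P_\omega(N_\omega\cap B=\emptyset).$$

When $T_j>c_\alpha$, let $\ell_j<W_j$ solve $T_j=\tau(u_j(\ell_j))$. On this event, the law of $\ell_j$ is $\alpha\,d\Phi(u_j(\ell))$. Also, $Q_j<\alpha$ holds exactly when $T_j>c_\alpha$ and $M_j<\ell_j$. Therefore
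$$\mathrm E[V]=\alpha\int q\,d\nu. \tag{1}$$

For the upper bounds, we may assume that the covariance is nonsingular. Indeed, $V$ is lower semicontinuous in $T$, so we can replace $T$ by $\sqrt{1-\varepsilon^2}\,T+\varepsilon T'$ with an independent $T'\sim\mathrm N(0,I_d)$ and apply Fatou's lemma.

**Lemma 1.** *For every set of indices $B$,*
$$\int_{B\times\mathbb R}q^B\,d\nu\le3+2L. \tag{2}$$
*If $a:=\log L\ge2$, then also*
$$\int_{B\times\mathbb R}q^B\,1\{q^B\le1/L\}\,d\nu\le7,\qquad \int_{B\times\mathbb R}q^B\,1\{u(\omega)>a\}\,d\nu\le7+\frac{6\sqrt L}{a}. \tag{3}$$

*Proof.* As in (1), $\alpha$ times the integral in (2) is the total probability of the events
$$\{T_j>c_\alpha,\ W_k<\ell_j\text{ for all }k\in B\setminus\{j\}\},\qquad j\in B.$$
These are disjoint, because $j$ is the strict maximizer over $B$ on the $j$-th event. The lemma is thus trivial if $\alpha\ge1/2$, and it is also trivial if $|B|\le1$.

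Otherwise, choose $\ell_0$ so that the event $E_0$ that the second largest of $(W_k)_{k\in B}$ is below $\ell_0$ has probability $2\alpha$. The $j$-th event above, together with $\ell_j\le\ell_0$, implies $E_0$. Hence the sites with $\ell\le\ell_0$ contribute at most $2$ to each integral.

Let $j_0\in B$ be a median of the maximizing index conditionally on $E_0$. The line of $j_0$ contributes at most $1$. Let $B'$ be either $\{j\in B:j<j_0\}$ or $\{j\in B:j>j_0\}$, and suppose it is nonempty. Let $G$ be the distribution function of $\max_{k\in B'}W_k$. With probability at least $\alpha$, the event $E_0$ occurs and the maximizer lies outside $B'$. Thus
$$G(\ell_0)\ge\alpha.$$

It remains to treat the sites $\omega=(j,\ell)$ with $j\in B'$ and $\ell>\ell_0$. Write $u=u(\omega)$, and put
$$g(x)=\mathrm P(W_k<\ell\text{ for all }k\in B'\setminus\{j\}\mid T_j=x),\qquad R=q^B(\omega)/g(u).$$
The function $g$ is positive and log-concave. It satisfies $q^B(\omega)\le g(\tau(u))$ and $G(\ell)=\int_{-\infty}^u g\phi$. Moreover, the sum over $j\in B'$ of the measures $g(u)\,d\nu$ is $dG(\ell)$. Any bound on $R$ by a function of $G(\ell)$ can therefore be integrated against $dG$ over $\{\alpha\le G\le1\}$.

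Suppose that $R>1$ and $0\le\lambda\le(\log R)/(\tau(u)-u)$. Log-concavity gives $g(x)\le g(u)e^{-\lambda(u-x)}$ for $x\le u$. Integrating against $\phi$ yields
$$R\le\frac{q^B(\omega)}{G(\ell)}\,e^{-\lambda u+\lambda^2/2}. \tag{4}$$

Taking $\lambda=0$ shows that $R\le\max(1,q^B/G)$ at every site. In particular $R\le1/G$, whose integral is at most $L$. Where $q^B\le1/L$, we have $R\le1+1/(LG)$, whose integral is at most $2$.

Where $u>a$ and $R>1$, take $\lambda=\min\{a,(\log R)/\sqrt{2L}\}$. The exponent in (4) is then at most $-\lambda a/2$. With $\theta_0=a/\sqrt{8L}$, the two possible values of $\lambda$ give
$$R\le e^{-a^2/2}/G+G^{-1/(1+\theta_0)}.$$
This also holds when $R\le1$. Its integral is at most $Le^{-a^2/2}+1+1/\theta_0\le2+3\sqrt L/a$.

Adding the two choices of $B'$ to the initial contribution of $3$ proves the lemma. ∎

To pass from one winner to $r$ winners, we use the random sampling method of Clarkson and Shor (1989). Let $B$ contain each index independently with probability $p$. The value $q^B(j,\ell)$ does not depend on whether $j\in B$. Hence, for any nonnegative function $F$,
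$$\mathrm E_B\int_{B\times\mathbb R}F(q^B,\omega)\,d\nu=p\int\mathrm E_B[F(q^B,\omega)]\,d\nu. \tag{5}$$
In addition,
$$\mathrm E_B[q^B(\omega)]=\mathrm E_\omega[(1-p)^{|N_\omega|}]\ge(1-p)^{r-1}q(\omega). \tag{6}$$
Take $p=1/r$. Then (1), (2), (5) and (6) prove part (i), since $(1-1/r)^{r-1}$ is at least $1/e$ and equals $1$ for $r=1$.

### 6.2 Proof of Theorem 1(ii)

In this subsection $\alpha$ is below an absolute constant, and all $o(1)$ terms depend only on $\alpha$. Put
$$a=\log L,\qquad b=a^{1/4},\qquad \delta=2a/c_\alpha.$$
We have $c_\alpha\sim\tau(a)\sim\sqrt{2L}$ and $\delta=O(ae^{-a/2})$.

**Lower bound.** Let $m=\lfloor c_\alpha/(\sqrt a+b)\rfloor$, so that $m\sim D(\alpha)$. Take $r=1$, and let $W$ have $m$ standard normal coordinates with common correlation $-1/(m-1)$.

Under $\mathrm P_\omega$, each competitor has mean at most $-(\sqrt a+b)$ and variance at most one. For $\ell\ge-b$, a union bound gives
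$$q(\omega)\ge1-m\bar\Phi(\sqrt a)\ge1-mL^{-1/2}=1-o(1).$$
By (1), $\mathrm E[V]\ge(1-o(1))\alpha m\Phi(b)=(1-o(1))\alpha D(\alpha)$. For general $r$, repeat each coordinate $r$ times, which multiplies $V$ by $r$.

**Upper bound.** Lemma 1 lets us discard the sites that are high or that face many competitors. At the remaining sites, almost all competitors must be negatively correlated with the given coordinate. Positive semidefiniteness then limits the total mass of those sites.

From now on, $B$ is sampled with $p=1/(2r)$. Thus $(1-p)^{r-1}\ge1/2$ and $(1-p)^{2r}\ge1/4$.

*Step 1: Discarding sites.* By (3), (5) and (6), the sites with $u(\omega)>a$ contribute at most $4r(7+6\sqrt L/a)$ to $\int q\,d\nu$.

Call a site with $u(\omega)\le a$ *free* if there is a set $F_\omega$ with $|F_\omega|<r$ such that
$$\mathrm P_B\big(q^{B\setminus F_\omega}(\omega)\le1/L\big)<1/a. \tag{7}$$
If $u(\omega)\le a$ and $\omega$ is not free, then summing over the possible values $F$ of $N_\omega$ gives
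$$\mathrm E_B\big[q^B1\{q^B\le1/L\}\big]=\sum_F\mathrm P_\omega(N_\omega=F)\,(1-p)^{|F|}\,\mathrm P_B\big(q^{B\setminus F}\le1/L\big)\ge\frac{q(\omega)}{2a}.$$
By (3) and (5), such sites contribute at most $28ra$.

Both contributions are $o(1)\,rD(\alpha)$. It therefore suffices to show that the set $\mathcal F$ of free sites satisfies
$$\nu(\mathcal F)\le(1+o(1))\,rD(\alpha). \tag{8}$$

*Step 2: Positively correlated competitors.* Let $\omega=(j,\ell)$ be free. Suppose that $k\ne j$ has $u_k(\ell)\le a$ and $\rho_{jk}>\delta$. Under $\mathrm P_\omega$, the variable $T_k$ has mean at least $2a$ and variance at most one. Hence $q^{\{k\}}(\omega)\le\bar\Phi(a)\le1/L$.

If $n_0$ such indices lie outside $F_\omega$, then (7) gives $1-e^{-pn_0}<1/a$. It follows that $n_0\le4r/a$.

Let $J$ be the set of indices that have a free site. Choose one free site $(j,\ell_j^*)$ for each $j\in J$, and order $J$ by increasing $\ell_j^*$, breaking ties arbitrarily. Call distinct $j,k\in J$ *neighbors* if $\rho_{jk}>\delta$. If $k$ is later than $j$, then $u_k(\ell_j^*)\le u_k(\ell_k^*)\le a$. Consequently,
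$$\text{each }j\in J\text{ has at most }r-1+4r/a\le2r\text{ later neighbors.} \tag{9}$$

*Step 3: Nearly uncorrelated competitors.* Fix $0<x\le a$ and put $\eta=x/\tau(a)\le\delta$. We claim that every free site $\omega=(j,\ell)$ satisfies
$$\sum_{k\in J\setminus\{j\}:\ u_k(\ell)\le a,\ \rho_{jk}\ge-\eta}\bar\Phi(u_k(\ell)+x)\le18ra^2. \tag{10}$$
Write $\pi_k=\bar\Phi(u_k(\ell)+x)$. Remove from the sum the indices in $F_\omega$ and those with $\rho_{jk}>\delta$. By Step 2, at most $2r$ indices are removed. Let $H$ be the set that remains.

We first show that, for $I\subset H$,
$$I\text{ contains no two neighbors and }\sum_{k\in I}\pi_k\ge a^2\quad\Longrightarrow\quad q^I(\omega)\le1/L. \tag{11}$$
Under $\mathrm P_\omega$, write $T_k=\rho_{jk}\tau(u(\omega))+(1-\rho_{jk}^2)^{1/2}Y_k$ for $k\in I$. The $Y_k$ are standard normal, with correlations at most $(\delta+\delta^2)/(1-\delta^2)\le2\delta$. Put $v_k=\max\{u_k(\ell)+x,0\}\le2a$. Since $\rho_{jk}\tau(u(\omega))\ge-x$, the event $W_k<\ell$ implies $Y_k<v_k/\sqrt{1-\delta^2}$.

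By Slepian's inequality, we may replace $Y_k$ by $\sqrt{2\delta}\,Y_0'+\sqrt{1-2\delta}\,Y_k'$, where the primed variables are independent standard normals. On $\{Y_0'\ge-a\}$, the last event then implies $Y_k'<v_k+2a\sqrt\delta$. Because $a^2\sqrt\delta\to0$,
$$\bar\Phi(v_k+2a\sqrt\delta)\ge\bar\Phi(v_k)/2\ge\pi_k/4.$$
Thus $q^I(\omega)\le\bar\Phi(a)+e^{-a^2/4}\le e^{-a}=1/L$, which proves (11).

Now suppose that $\xi_0:=p\sum_{k\in H}\pi_k\ge8a^2$. Let $I$ consist of those $k\in H\cap B$ that have no later neighbor in $B$, and put $Y=\sum_{k\in I}\pi_k$. The set $I$ contains no two neighbors. By (9), $\mathrm E_B[Y]\ge\xi_0/4$. Comparison with the sum over $H\cap B$ gives $\mathrm E_B[Y^2]\le\xi_0^2+\xi_0\le2\xi_0^2$. The Paley–Zygmund inequality yields
$$\mathrm P_B(Y\ge a^2)\ge\mathrm P_B(Y\ge\mathrm E_B[Y]/2)\ge\frac{\mathrm E_B[Y]^2}{4\,\mathrm E_B[Y^2]}\ge\frac1{128}.$$
Since $I\subset B\setminus F_\omega$, this and (11) contradict (7). Hence $\sum_{k\in H}\pi_k<16ra^2$, and (10) follows.

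*Step 4: Positive semidefiniteness.* Let $\mathcal H\subset\mathcal F$ be a measurable set on which $u(\omega)\le c$, where $c\le a$. Let $w_j$ be its mass on the line of $j$, and put
$$w=\sum_jw_j,\qquad w_*=\max_jw_j,\qquad \theta=\bar\Phi(c+x)/\bar\Phi(c).$$

For given $k$ and $\ell$, the mass of $\{(k,\ell')\in\mathcal H:\ell'\ge\ell\}$ is zero unless $k\in J$ and $u_k(\ell)\le c$. In that case it is at most
$$\bar\Phi(u_k(\ell))\le\bar\Phi(u_k(\ell)+x)/\theta,$$
by log-concavity of $\bar\Phi$. Count each pair of sites from the one with the lower level, and apply (10). This gives
$$\sum_{j\ne k:\ \rho_{jk}\ge-\eta}w_jw_k\le36\,ra^2w/\theta. \tag{12}$$

Next we color $J$ using
$$m=\lfloor r-1+4r/a\rfloor+\lceil r/a\rceil\le r(1+5/a)$$
colors. Proceed from the last index to the first. Give each index a color chosen uniformly from those not used by its later neighbors. By (9), at least $r/a$ colors are always available. Neighbors receive different colors, and any two distinct indices share a color with probability at most $a/r$.

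The Cauchy–Schwarz inequality and positive semidefiniteness on each color class $\mathcal C$ give
$$\frac{\eta w^2}{m}\le\eta\sum_{\mathcal C}\Big(\sum_{j\in\mathcal C}w_j\Big)^2\le\sum_{\mathcal C}\sum_{j,k\in\mathcal C}w_jw_k(\rho_{jk}+\eta).$$
The diagonal terms total at most $(1+\delta)w_*w$. Off the diagonal, $\rho_{jk}+\eta$ is at most $2\delta$, and it is negative unless $\rho_{jk}\ge-\eta$. Averaging over the coloring and using (12), we obtain
$$\nu(\mathcal H)=w\le r\Big(1+\frac5a\Big)\frac{\tau(a)}{x}\Big\{(1+\delta)w_*+\frac{72\,\delta a^3}{\theta}\Big\}. \tag{13}$$

We apply (13) twice.

For $\mathcal H=\mathcal F\cap\{u\le b\}$, take $c=b$ and $x=\sqrt a-2b$. Then $w_*\le1$, and
$$\theta\ge\bar\Phi(\sqrt a-b)\ge\exp(-a/2+a^{3/4}/2).$$
Hence $\delta a^3/\theta\to0$, and $\nu(\mathcal H)\le(1+o(1))\,r\sqrt{2L/a}=(1+o(1))\,rD(\alpha)$.

For $\mathcal H=\mathcal F\cap\{u>b\}$, take $c=a$ and $x=1/a$. Then $w_*\le\bar\Phi(b)\le e^{-\sqrt a/2}$ and $\theta\ge e^{-2}$. Hence
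$$\nu(\mathcal H)=O\big(ra\sqrt L\,(e^{-\sqrt a/2}+\delta a^3)\big)=o(1)\,rD(\alpha).$$

Together these prove (8), and the proof of Theorem 1 is complete. ∎

### 6.3 Proof of Theorem 2

Define
$$\Lambda(t,\gamma)=\log\frac{\bar\Phi(t-\gamma)}{\bar\Phi(t)}=\int_0^\gamma h(t-v)\,dv,\qquad \mathcal R_\alpha=\{(t,\gamma):\Lambda(t,\gamma)>\log(1/\alpha)\}.$$
Then $P_j<\alpha$ means $(\hat t_j,\hat\gamma_j)\in\mathcal R_\alpha$. The function $\Lambda$ is increasing and concave in $\gamma$, and it is increasing in $t$ for $\gamma>0$. On $\mathcal R_\alpha$ we have $t>c_\alpha$ and $\gamma>L/h(t)$.

**Lemma 2.** *For $\alpha<\alpha'<1$ there is $\eta>0$ with the following property. If $(t,\gamma)\in\mathcal R_\alpha$, $t'\ge t-\eta$ and $\gamma'\ge(1-\eta)\gamma$, then $(t',\gamma')\in\mathcal R_{\alpha'}$.*

*Proof.* For $\gamma>0$ we have $\partial_t\Lambda\le\min\{\gamma,h(t)\}$ and $\Lambda\ge\min\{\gamma,1\}h(t-1)$. Hence $\partial_t\log\Lambda$ is bounded by a constant $C_\alpha$ on $\{t\ge c_\alpha-1,\ \gamma>0\}$. For $\eta<1$, concavity in $\gamma$ now gives $\Lambda(t',\gamma')\ge(1-\eta)e^{-C_\alpha\eta}\Lambda(t,\gamma)$. ∎

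For $\vartheta=0$, the next lemma is the usual argument under positive dependence (compare Benjamini and Yekutieli, 2001).

**Lemma 3.** *Let $T$ be standard normal and $\vartheta\ge0$. Suppose that $g(x)+\vartheta x$ is nondecreasing. Then*
$$\mathrm P\big((T,T-g(T))\in\mathcal R_\alpha\big)\le\alpha^{1/(1+\vartheta)}\,\mathrm P(T>g(T)).$$

*Proof.* Let $\tau_1$ be the map $\tau$ at level $\alpha_1=\alpha^{1/(1+\vartheta)}$. If $(x,x-g(x))\in\mathcal R_\alpha$, then $x=\tau_1(u)$ for some $u<x$. By concavity,
$$\Lambda(x,(1+\vartheta)(x-u))\le(1+\vartheta)\Lambda(x,x-u)=L.$$
Therefore $x-g(x)>(1+\vartheta)(x-u)$, and so $g(u)\le g(x)+\vartheta(x-u)<u$. The substitution $\phi(x)\,dx=\alpha_1\phi(u)\,du$ finishes the proof. ∎

Write $A=S^*$, $\zeta=z/\sqrt n$ and $\xi=\zeta-\mathrm E[\zeta]$. For $j\notin A$ and $\varsigma=\pm1$, define
$$s_j^2=\Sigma_{jj}-\Sigma_{jA}\Sigma_{AA}^{-1}\Sigma_{Aj},\qquad t_j=\frac{\xi_j-\Sigma_{jA}\Sigma_{AA}^{-1}\xi_A}{s_j},\qquad \gamma_{j\varsigma}=\frac{\varsigma\zeta_j-M_j}{s_j},$$
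where $M_j$ is now the $r$-th largest of $|\zeta_k|$ over $k\notin A\cup\{j\}$. We regard these as functions of $\xi$, and put
$$V_\alpha(\xi)=\#\{(j,\varsigma):(\varsigma t_j,\gamma_{j\varsigma})\in\mathcal R_\alpha\}.$$
By (A1), the $s_j$ are bounded above and away from zero, and $|t_j|\le C_1\|\xi\|_\infty$ for a constant $C_1$. At most $r$ pairs $(j,\varsigma)$ have $\gamma_{j\varsigma}>0$.

*Step 1: Gaussian scores.* Let $\xi^G\sim\mathrm N(0,\Sigma)$. Conditionally on $\xi_A^G$, the vector $(\varsigma\zeta_j)_{j,\varsigma}$ is Gaussian, with standard deviations $s_j$ and standardized coordinates $\varsigma t_j$. When $\gamma_{j\varsigma}>0$, the $r$-th largest of its other coordinates is $M_j$. Hence
$$\mathrm E[V_{\alpha'}(\xi^G)]\le r\,\mathcal E_r(\alpha'). \tag{14}$$

For a given pair $(j,\varsigma)$, condition also on the residuals $t_k-\Gamma_{jk}t_j$. Then $T=\varsigma t_j$ is standard normal, and $\gamma_{j\varsigma}=T-g(T)$ for a function $g$ with Lipschitz constant $O(\kappa)$. Applying Lemma 3 and summing over the pairs gives
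$$\mathrm E[V_{\alpha'}(\xi^G)]\le r\,(\alpha')^{1/(1+O(\kappa))}. \tag{15}$$

*Step 2: The maximum likelihood estimator.* Fix $\epsilon_0>0$. By Hoeffding's inequality, there is a constant $C_0$ such that $b_n=C_0\sqrt{\log d}\ge1$ and $\mathrm P(\|\xi\|_\infty>b_n)\le\epsilon_0$.

Suppose that $\|\xi\|_\infty\le b_n$ and $\hat S=S\supset A$. Put $N=S\setminus A$, and suppose also that $\lambda_{\min}(\Gamma_{NN})\ge1/2$. Block inversion and (A1) show that $\Sigma_{SS}^{-1}$ is bounded. On the unit ball around $\beta_S^*$, the observed information divided by $n$ is therefore uniformly positive definite and Lipschitz. Concavity of the log-likelihood gives $\|\hat\beta-\beta_S^*\|=O(b_n/\sqrt n)$. Expanding the score equation then gives
$$\sqrt n(\hat\beta-\beta_S^*)=\Sigma_{SS}^{-1}\xi_S+O(b_n^2/\sqrt n).$$
With $\Omega=\Gamma_{NN}^{-1}$, block inversion yields, for $j\in N$,
$$\frac{\sqrt n\hat\beta_j}{\hat\sigma_j}=\frac{(\Omega t_N)_j}{\sqrt{\Omega_{jj}}}+O\Big(\frac{b_n^2}{\sqrt n}\Big),\qquad \hat\sigma_j=\frac{\sqrt{\Omega_{jj}}}{s_j}+O\Big(\frac{b_n}{\sqrt n}\Big). \tag{16}$$
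These bounds are deterministic and uniform in $S$.

Now $\Omega=I+O(\hat\kappa)$, and $\max_{k\notin S}|\zeta_k|=M_j$. Put $\varsigma=\operatorname{sgn}(z_j)$. By (A0), (A2) and (A3), outside an event of probability $\epsilon_0+o(1)$ we have $\|\xi\|_\infty\le b_n$ and
$$\hat t_j=\varsigma t_j+o(1),\qquad \hat\gamma_j=(1+o(1))\gamma_{j\varsigma}\qquad(j\in N).$$
Fix $\alpha_1\in(\alpha,\alpha')$. By Lemma 2, $\hat V\le V_{\alpha_1}(\xi)$ outside that event, for large $n$.

*Step 3: Replacing the scores.* We use Lindeberg's method with a smoothed maximum, as in Chatterjee (2005) and Tian and Taylor (2017).

On $\mathcal R=\mathcal R_{\alpha_1}\cap\{t\le C_1b_n\}$, the coordinate $\gamma$ is at least a constant times $1/b_n$. By Lemma 2, we can choose $\epsilon\asymp1/b_n$ so that the $3\epsilon$-neighborhood of $\mathcal R$ lies in $\mathcal R_{\alpha'}$. Mollification gives a function $\chi:\mathbb R^2\to[0,1]$ that equals one on the $\epsilon$-neighborhood, is supported in the $2\epsilon$-neighborhood, and has $i$-th derivatives $O(\epsilon^{-i})$.

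For the vector $w=(\pm\zeta_k)_{k\notin A\cup\{j\}}$, put
$$F_m(w)=\frac1\lambda\log\sum_{|I|=m}\exp\Big(\lambda\sum_{l\in I}w_l\Big),\qquad \tilde M_j=F_r(w)-F_{r-1}(w).$$
Then $|\tilde M_j-M_j|\le r\log(2d)/\lambda$, which is less than $\epsilon s_j$ for a suitable $\lambda\asymp(\log d)/\epsilon$. Along a direction with bounded entries, the $i$-th derivative of $F_m$ is $\lambda^{i-1}$ times a cumulant of a bounded random variable. It is therefore $O(\lambda^{i-1})$ for $i\le3$.

Define
$$f(\xi)=\sum_{j,\varsigma}\chi\big(\varsigma t_j,\ (\varsigma\zeta_j-\tilde M_j)/s_j\big).$$
We have $f\le V_{\alpha'}$ everywhere, and $f\ge V_{\alpha_1}$ when $\|\xi\|_\infty\le b_n$. Each summand is supported in $\{\gamma_{j\varsigma}>0\}$, so at most $r$ summands contribute to any derivative. The third derivative of $f$ along any row $x_i$ is thus
$$O(\epsilon^{-3}+\epsilon^{-2}\lambda+\epsilon^{-1}\lambda^2)=O((\log d)^{7/2}).$$

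In $\xi=n^{-1/2}\sum_ix_i(y_i-\mathrm E[y_i])$, replace the centered responses one at a time by independent normal variables with the same variances. Taylor's theorem gives
$$|\mathrm E[f(\xi)]-\mathrm E[f(\xi^G)]|=O((\log d)^{7/2}/\sqrt n)=o(1).$$
Consequently,
$$\mathrm E[\hat V]\le\mathrm E[V_{\alpha'}(\xi^G)]+K\epsilon_0+o(1).$$
Since $\epsilon_0$ is arbitrary, (14) proves part (i). Part (ii) follows from (15) on letting $\alpha'\downarrow\alpha$. ∎

### 6.4 Proof of Theorem 3

Take a full factorial design with $\pm1$ columns $f_1,\dots,f_{|S^*|}$ and finitely many further columns $g_k$. Replicate it, so that $n\to\infty$ along multiples of its size. The $f_i$ are the active variables, each with coefficient one. Every null column will have the form
$$\lambda f_1+\sqrt{1-\lambda^2}\,v,\qquad 0<\lambda\le1/2,$$
where $v$ is a combination of the $g_k$ with a unit coefficient vector and with entries at most $2$ in absolute value. These columns are centered and standardized, and (A1) and (A2) hold.

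By symmetry, $f_i^\top y/n$ converges in probability to the same constant $\mu_0>0$ for every $i$. The score of a null column, divided by $n$, converges to $\lambda\mu_0$. This gives (A0), and all scores are positive with probability tending to one.

The scores $g_k^\top y$ have mean zero and a common variance. They are uncorrelated with each other and with the $f_i^\top y$. After standardization, they converge jointly to independent standard normal variables $Z_k$. For a null column, $t_j$ is the standardized score $v^\top y$.

(i) Use $m$ null columns with $\lambda=1/2$ and $v_k=(g_k-\bar g)/\sqrt{1-1/m}$, where $\bar g$ is the average of $g_1,\dots,g_m$. Then $(t_k)$ converges to the simplex vector $W$ of Section 6.2. With probability tending to one, the selected null variable is the one that maximizes $t_k$. By (16), its $p$-value converges in law to $\bar\Phi(W_{(1)})/\bar\Phi(W_{(2)})$, where $W_{(1)}\ge W_{(2)}$ are the two largest coordinates. The lower bound of Section 6.2 now applies.

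(ii) Use $r-1$ *proxy* columns with $\lambda=\varepsilon$ and $v=g_0,g_{-1},\dots,g_{2-r}$. Add $m=d-K+1$ *candidate* columns with $\lambda=\varepsilon/2$ and
$$v=-\varepsilon g_0+\sqrt{1-\varepsilon^2}\,g_k,\qquad k=1,\dots,m.$$
Direct calculation shows that all correlations are at most $\varepsilon$ in absolute value and that $\kappa=\varepsilon$.

With probability tending to one, screening selects $S^*$, all the proxies, and the candidate $k$ with the largest $g_k^\top y$. The only nonzero off-diagonal entries of $\Gamma_{NN}$ equal $-\varepsilon$, and they link this candidate to the proxy built from $g_0$.

For every proxy, $\hat\gamma_j\to\infty$ in probability. By (16), the statistic $\hat t_j$ of the proxy built from $g_0$ is
$$\frac{t_j+\varepsilon t_k}{\sqrt{1-\varepsilon^2}}+o_{\mathrm p}(1)\ \xrightarrow{\ \mathrm d\ }\ \sqrt{1-\varepsilon^2}\,Z_0+\varepsilon\max_{1\le k\le m}Z_k.$$
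Its rejection probability therefore tends to $\pi$. The other $r-2$ proxies have standard normal limits, so their $p$-values are asymptotically uniform.

For the selected candidate, (16) shows that $(\hat t_k,\hat\gamma_k)$ converges in law to $(Z_{(1)},Z_{(1)}-Z_{(2)})$, where the order statistics are those of $Z_1,\dots,Z_m$. Its limiting $p$-value is the ratio of the two smallest of $m$ independent uniform variables, which is uniform. Hence $\mathrm E[\hat V]\to(r-1)\alpha+\pi$. ∎

## 7 Concluding Remarks and Future Research

We have separated two effects of correlation on the closed-form test after marginal screening. Correlation with unselected null variables inflates the average error by at most a factor $(1+o(1))D(\alpha)$, however many such variables there are, and this factor is attained. Correlation among selected null variables can drive the error to one as soon as its order exceeds $(\log d)^{-1/2}$.

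The sharp constant is asymptotic in $\alpha$, and the convergence in our proof is slow. At conventional levels a gap remains. The two-point simplex has error $2\alpha/(1+\alpha)$, which together with Theorem 1(i) gives $0.095\le\mathcal E_1(0.05)\le0.45$. It would be useful to determine $\mathcal E_1(\alpha)$ at a fixed level, and to decide whether a regular simplex is exactly least favorable. We have also not optimized the exponent in (A2), nor allowed $K$ to grow in the logistic model.
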